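\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{A Short Proof of Indexability for Multi-State Partially
Observable Restless Bandits with Restart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restless bandits with hidden states are used to model scheduling and
maintenance under uncertainty. In this paper we revisit the main theorem
of Meshram and Kaza, which states that a multi-state partially observable
arm is indexable if not playing it sends it to a fixed restart state. We
prove the theorem in a few lines by subtracting the dynamic programming
equations at two subsidies. The proof uses no threshold policy,
stochastic order, derivative or stopping time. It holds for every discount
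parameter $0<\beta<1$ and every real subsidy, with arbitrary rewards and
arbitrary transition and observation probabilities under play. It shows
that the advantage of playing falls with the subsidy at rate at least
$1-\beta$, and an example shows that this rate is best possible. For the
model with two restart states we also obtain a single explicit index
formula.
\end{abstract}

\section{Introduction}

Channel selection, surveillance and machine maintenance all lead to
restless multi-armed bandits whose states are hidden
\cite{LiuZhao10,Villar16,AM21}. A decision maker chooses which of several
independent arms to play, and the other arms also keep evolving.
Whittle \cite{Whittle88} proposed to study each arm alone, with a subsidy
paid whenever it is not played, and to rank the arms by the subsidy at
which the two actions are equally good. This ranking requires
indexability: a larger subsidy must never make it preferable to play an
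arm that was previously left idle.

For two hidden states, indexability is often derived from a threshold
property of the optimal policy \cite{LiuZhao10,Meshram18}. Meshram and
Kaza \cite{MK21} follow this plan for any finite number of states. Their
main result \cite[Theorem~1]{MK21} is the indexability of two restart
models, called Models 2 and 3. Their argument passes through monotonicity
of the value function in the likelihood ratio order, a threshold policy
and a derivative criterion, and it assumes ordered rewards, transitions
and observations. Other restart models are treated in
\cite{Villar16,NMP26}. The closest work to ours is that of Akbarzadeh and
Mahajan \cite{AM19,AM20,AM21}, who prove indexability when \emph{playing}
restarts the arm. Their result \cite[Proposition~2b]{AM20} needs no order
assumptions and rests on a description of the passive set by stopping
times. It also yields the nesting of the passive sets in Models 2 and 3,
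if one exchanges the two actions, reverses the sign of the subsidy, and
restricts to the countably many beliefs reachable from a given prior.

The contribution of this paper is therefore the proof. We keep one idea
from the earlier work: the subsidy affects the value of restarting through
a single number, the same at every state. This number appears in
\cite[Eq.~(6)]{AM20}, and it plays the role of Whittle's retirement reward
\cite{Whittle80}. We show that the accompanying optimal stopping problem
is unnecessary. One inequality between real numbers,
$M\le\max\{\delta,\beta M\}$, replaces it. Bounding a supremum in terms
of itself in this way is the familiar device behind the contraction
property of discounted dynamic programming \cite{Blackwell65}.

Section~\ref{sec:model} recalls the models, and Section~\ref{sec:index}
contains the whole proof of the theorem. Section~\ref{sec:discussion}
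gives two examples and compares the proof with the earlier ones.

\section{Model Description}
\label{sec:model}

Indexability is a property of one arm, so we describe only one. Its hidden
state lies in $\mathcal S=\{1,\dots,n\}$. The actions are $a=1$ (play) and
$a=0$ (do not play). Action $a$ in state $i$ earns a real reward $r(i,a)$,
and action $0$ earns a subsidy $W\in\mathbb R$ in addition. The discount
parameter satisfies $0<\beta<1$.

\subsection{A single-armed restless bandit and preliminaries}

Let $\Pi(\mathcal S)$ be the set of beliefs, that is, probability vectors
on $\mathcal S$. Write $e_j$ for the belief concentrated at $j$, and put
$r(\pi,a)=\sum_i\pi(i)r(i,a)$. The optimal value from the prior $\pi$ is
\[
V(\pi,W)=\sup_{\phi}\,\mathrm E^{\phi}_{\pi}
\sum_{t=0}^{\infty}\beta^t\big[r(s_t,a_t)+W(1-a_t)\big],
\]
where a policy $\phi$ chooses each action from past actions and
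observations. Two facts can be read from this formula. For fixed $W$, the
function $V(\cdot,W)$ is bounded, because the rewards are bounded and
$\beta<1$. For fixed $\pi$, the function $V(\pi,\cdot)$ is nondecreasing,
because $1-a_t\ge0$.

The only other fact we use is the standard dynamic programming equation
\cite{Bertsekas95}, through which the models are specified in \cite{MK21}:
\begin{equation}
V(\pi,W)=\max\{V(\pi,0,W),\,V(\pi,1,W)\}.
\label{eq:dp}
\end{equation}
The action values $V(\pi,a,W)$ are given next. We keep the numbering of
the models in \cite{MK21}. Model 1 there has no restart, and no
indexability is claimed for it.

\subsubsection{Model 2}
An arm that is not played moves to a fixed state $m$. An arm played in
state $i$ moves to state $j$ with probability $p_{ij}$, and independently
emits a message $k$ from a finite set with probability $q_{ik}$. Under
belief $\pi$, message $k$ has probability
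$\sigma(k|\pi)=\sum_i\pi(i)q_{ik}$. It leads to the belief $\Gamma(\pi,k)$
whose $j$th entry is $\sum_i\pi(i)q_{ik}p_{ij}/\sigma(k|\pi)$. Thus
\begin{align}
V(\pi,0,W)&=r(\pi,0)+W+\beta V(e_m,W),\label{eq:passive}\\
V(\pi,1,W)&=r(\pi,1)\nonumber\\
&\quad+\beta\sum_k\sigma(k|\pi)\,V(\Gamma(\pi,k),W),\label{eq:active}
\end{align}
where the sum is over messages of positive probability.

\subsubsection{Model 3}
Playing sends the arm to a fixed state $m_1$, and not playing sends it to
a fixed state $m_2$. The action values are \eqref{eq:passive} and
\eqref{eq:active} with $m=m_2$ and $\Gamma(\pi,k)=e_{m_1}$. One argument
therefore covers both models.

\section{Structural Results and Indexability}
\label{sec:index}

We need one structural property. It concerns the advantage of playing,
\[
f(\pi,W)=V(\pi,1,W)-V(\pi,0,W).
\]

\subsection{Structural property}

\begin{lemma}[Monotonicity in the subsidy]
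\label{lem:main}
In Models 2 and 3, for every belief $\pi$ and all $W_1<W_2$,
\begin{equation}
f(\pi,W_2)-f(\pi,W_1)\le-(1-\beta)(W_2-W_1).
\label{eq:slope}
\end{equation}
\end{lemma}

\begin{proof}
Let $D(\pi)=V(\pi,W_2)-V(\pi,W_1)\ge0$ and $M=\sup_\pi D(\pi)<\infty$.
Raise the subsidy from $W_1$ to $W_2$. By \eqref{eq:passive}, the value of
not playing rises at every belief by the same amount,
\begin{equation}
\delta=W_2-W_1+\beta D(e_m)\ \ge\ W_2-W_1\ >\ 0.
\label{eq:delta}
\end{equation}
By \eqref{eq:active}, the value of playing rises by at most $\beta M$. The
maximum of two numbers rises by at most the larger of their increments, so
\eqref{eq:dp} gives
\begin{equation}
M\le\max\{\delta,\beta M\}.
\label{eq:key}
\end{equation}
Hence $M\le\delta$, since otherwise $M$ would be positive and would exceed
both terms on the right. The left side of \eqref{eq:slope} is therefore at
most $\beta\delta-\delta\le-(1-\beta)(W_2-W_1)$.
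\end{proof}

\subsection{Indexability and Whittle index}

The beliefs at which not playing is optimal form the passive set
\[
U_0(W)=\{\pi\in\Pi(\mathcal S): f(\pi,W)\le0\}.
\]

\begin{definition}[Indexability \cite{Whittle88}]
An arm is indexable if $U_0(W_1)\subseteq U_0(W_2)$ whenever $W_1<W_2$,
and $U_0(W)$ grows from $\emptyset$ to $\Pi(\mathcal S)$ as $W$ runs
through $\mathbb R$.
\end{definition}

\begin{theorem}[Indexability of the restart models]
\label{thm:main}
In Models 2 and 3, the arm is indexable for every $0<\beta<1$.
\end{theorem}

\begin{proof}
By \eqref{eq:slope}, $f(\pi,W_1)\le0$ implies $f(\pi,W_2)<0$ for
$W_2>W_1$, so the passive sets are nested. Let
$C=\sup_\pi|f(\pi,0)|$, which is finite. Comparing the subsidies $W$ and
$0$ in \eqref{eq:slope} gives $U_0(W)=\emptyset$ for $W<-C/(1-\beta)$ and
$U_0(W)=\Pi(\mathcal S)$ for $W>C/(1-\beta)$.
\end{proof}

The theorem is stated in \cite{MK21} for subsidies in an interval
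$[W_a,W_b]$, under the order assumptions of that paper.
Theorem~\ref{thm:main} contains that statement for every choice of the
interval. The rest of this section records by-products of the proof.

\begin{definition}[Whittle index \cite{Whittle88}]
The index of an indexable arm at belief $\pi$ is
$W(\pi)=\inf\{W: f(\pi,W)=0\}$.
\end{definition}

\begin{lemma}[Properties of the index]
\label{lem:index}
Fix a belief $\pi$.
\begin{enumerate}
\item In Models 2 and 3, $W(\pi)$ is the unique zero of $f(\pi,\cdot)$,
and for every real $W$,
\[
|W-W(\pi)|\le\frac{|f(\pi,W)|}{1-\beta}.
\]
\item In Model 3, put $d=r(\pi,1)-r(\pi,0)$ and
$h(j)=\max\{r(j,1),\,r(j,0)+d\}$. Then
\begin{equation}
W(\pi)=d+\beta\,[h(m_1)-h(m_2)].
\label{eq:formula}
\end{equation}
\end{enumerate}
\end{lemma}

The Appendix contains the proof. Part 1 turns a small gap between the two
action values into an error bound for the index. Resolving the two maxima
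in \eqref{eq:formula} gives four expressions, three of which are those of
\cite[Lemma~5]{MK21}. To evaluate \eqref{eq:formula}, one does not need to
know beforehand which actions are optimal at $e_{m_1}$ and $e_{m_2}$.

\section{Examples and Discussion}
\label{sec:discussion}

Our first example shows that the constant in Lemma~\ref{lem:main} is best
possible. In Model 2 take $n=m=2$, and let playing leave the state
unchanged. Set $r(2,1)=1$ and all other rewards to zero. For $0\le W\le1$
we have $V(e_2,W)=1/(1-\beta)$, and so
\[
V(e_1,0,W)=W+\frac{\beta}{1-\beta}>0.
\]
Then $V(e_1,1,W)=\beta V(e_1,W)<V(e_1,W)$, so not playing is optimal at
$e_1$. It follows that $f(e_1,W)=-(1-\beta)W-\beta$, and \eqref{eq:slope}
holds with equality on $[0,1]$.

Our second example shows that the restart cannot simply be dropped. Take
three states and $\beta=3/4$. States 2 and 3 are absorbing under both
actions. From state 1, playing leads to state 2 and not playing leads to
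state 3. Set $r(1,1)=2$, $r(3,1)=1$ and all other rewards to zero. Then
\[
f(e_1,W)=2-W+3\max\{0,W\}-3\max\{1,W\}.
\]
Thus $f(e_1,0)=-1$ and $f(e_1,1)=1$, and the arm is not indexable.

We now compare the proofs. The proof in \cite{MK21} also uses the fact that
$f$ decreases in $W$. The reason offered there, in a footnote, is that
$V(\pi,1,W)$ is nondecreasing in $W$ while $V(\pi,0,W)$ is strictly
increasing. Both properties hold in our second example, so they do not
suffice on their own. The sizes of the two increments have to be compared.
Lemma~\ref{lem:main} makes this comparison, and with it none of
Lemmas 1--4 of \cite{MK21} is needed.

The shortest earlier route known to us is the stopping time method of
Akbarzadeh and Mahajan \cite{AM19,AM20}. Reduced to what the present
models require, it runs as follows. Put $c(W)=W+\beta V(e_m,W)$, and let
$(\pi_t)$ be the belief process under continued play. One first proves the
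representation
\begin{align*}
V(\pi,1,W)=\sup_{\tau\ge1}\mathrm E_\pi\Big[
&\sum_{t<\tau}\beta^t r(\pi_t,1)\\
&+\beta^\tau\big(r(\pi_\tau,0)+c(W)\big)\Big],
\end{align*}
where $\tau$ ranges over stopping times, possibly infinite. One then
rearranges the condition $f(\pi,W)\le0$ into a family of lower bounds on
$c(W)$, one for each $\tau$; compare \cite[Proposition~1]{AM20}. Finally
one notes that $c$ is increasing. The work lies in the representation. It
requires iterating the dynamic program up to a random time, and showing
that the first restart time of an optimal policy attains the supremum.

Our proof retains only the last and easiest of these three steps, as
\eqref{eq:delta}, since $\delta=c(W_2)-c(W_1)$. The other two are replaced
by \eqref{eq:key}, which looks one time step ahead and does not require an
optimal policy.

\section{Concluding Remarks}

We have proved the indexability theorem of \cite{MK21} directly from the
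dynamic programming equation and without its order assumptions. An
increase in the subsidy adds the same amount to the value of restarting at
every belief. No belief can gain more than this amount, and playing delays
the gain by at least one discounted step.

The proof uses the sum in \eqref{eq:active} only as an average. It
therefore applies equally to any discounted arm with bounded rewards that
satisfies the dynamic programming equation and whose passive action draws
the next state from a fixed distribution. One only replaces $D(e_m)$ in
\eqref{eq:delta} by the mean of $D$ under that distribution. The Monte
Carlo rollout results of \cite{MK21} are a separate matter and have not
been considered here.

\appendix

\subsection{Proof of Lemma~\ref{lem:index}}

\emph{Part 1.} We use the notation of the proof of Lemma~\ref{lem:main}.
Since $D(e_m)\le M\le\delta$, equation \eqref{eq:delta} gives
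$\delta\le(W_2-W_1)/(1-\beta)$. The value of playing does not fall when
the subsidy rises, so
\[
0\le f(\pi,W_1)-f(\pi,W_2)\le\delta\le\frac{W_2-W_1}{1-\beta}.
\]
Hence $f(\pi,\cdot)$ is continuous. By \eqref{eq:slope} it is strictly
decreasing and takes both signs, so it has exactly one zero, namely
$W(\pi)$. Applying \eqref{eq:slope} to the two subsidies $W$ and $W(\pi)$
gives the stated bound.

\emph{Part 2.} Set $W=W(\pi)$. In Model 3 the equation $f(\pi,W)=0$ reads
\begin{equation}
W+\beta V(e_{m_2},W)=d+\beta V(e_{m_1},W).
\label{eq:tie}
\end{equation}
Substituting this into \eqref{eq:passive}, we find for every state $j$
that
\begin{align*}
V(e_j,0,W)&=r(j,0)+d+\beta V(e_{m_1},W),\\
V(e_j,1,W)&=r(j,1)+\beta V(e_{m_1},W).
\end{align*}
Thus $V(e_j,W)=h(j)+\beta V(e_{m_1},W)$, and in particular
\[
V(e_{m_1},W)-V(e_{m_2},W)=h(m_1)-h(m_2).
\]
Inserting this into \eqref{eq:tie} gives \eqref{eq:formula}.
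\hfill$\square$

\end{document}
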